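# Beeping Node-Weighted Shortest Paths from Any Number of Sources in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the worst-case randomized round complexity of constructing shortest-path trees from $k$ sources in a beeping network with $n$ nodes and hop diameter at most $D$. Nodes have polynomially bounded positive integer weights, and each source has its own set of destinations. The complexity is $\tilde\Theta(D+k)$ for unit weights, $\tilde\Theta(D+\sqrt{kn})$ for $(1+\varepsilon)$-approximate weighted paths with any fixed $0<\varepsilon\le 1/4$, and $\tilde\Theta(kn)$ for exact weighted paths. None of these bounds depends on the node degrees.

For approximate paths, beeps thus achieve the $\tilde O(D+\sqrt n)$ single-source bound of the CONGEST model. For exact paths the models are far apart: the all-pairs problem needs $\tilde\Omega(n^2)$ beeping rounds even at diameter 2, whereas $\tilde O(n)$ CONGEST rounds suffice.

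Our main tool is a weighted beep wave that each node hears only a few times. Many such waves can run together, and a hypergraph bipartite decomposition allows each of them to be traced backwards.

## 1 Introduction

Shortest paths are a standard test of what a distributed model can compute quickly. In the CONGEST model, where every link carries its own $O(\log n)$-bit message in every round, approximate single-source distances take $\tilde\Theta(D+\sqrt n)$ rounds [4, 9]. In the *beeping model* [7], a node either beeps or listens, and a listener learns only whether some neighbor beeped. A node therefore receives one bit per round, however many links it has.

Dufoulon, Emek, and Gelles [11] initiated the study of shortest paths with beeps. For one source in an unweighted network, they construct a path in $O(D\log\log n+\log^3 n)$ rounds and a tree to many destinations in $O(D\log^2 n+\log^3 n)$ rounds. These bounds avoid the factor of the maximum degree $\Delta$ that any general simulation of message passing must pay [10]. The authors suggest that their infrastructure may serve other shortest path tasks. We ask for which of these tasks beeps can keep up with messages.

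We allow any number $k$ of sources, and we allow weights. A beeping device cannot tell its links apart, so weights belong to nodes: each device knows its own relaying cost, a positive integer bounded by a polynomial in $n$.

Existing tools give little here. Repeating the algorithm of [11] takes $\tilde O(kD)$ rounds and handles only unit weights. For one weighted source, simulating [4] takes $\tilde O(\Delta(D+\sqrt n))$ rounds, and encoding rounded weights as delays takes $\tilde O(n)$ rounds. We know of no earlier sublinear bound for general networks, even of constant diameter. Our first result removes the factor $\Delta$ (see Theorems 4 and 6).

**Theorem 1 (approximate paths, simplified).** *For fixed $0<\varepsilon\le1/4$, node-weighted $(1+\varepsilon)$-approximate shortest-path trees from $k$ sources can be constructed in $\tilde O(D+\sqrt{kn})$ beeping rounds with high probability. In the worst case, $\Omega(D+\sqrt{kn})$ rounds are necessary.*

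Our second result shows that the approximation is essential (see Theorems 5 and 6).

**Theorem 2 (exact paths, simplified).** *Exact node-weighted shortest-path trees from $k$ sources can be constructed in $\tilde O(kn)$ beeping rounds with high probability. In the worst case, $\Omega(kn/\log n)$ rounds are necessary, even with diameter 2 and at most one destination per source.*

| Task | Beeping (this paper) | Known CONGEST upper bounds for distances |
|---|---|---|
| Unit weights, exact | $\tilde\Theta(D+k)$ | $O(D+k)$ [20] |
| Weighted, $(1+\varepsilon)$-approximate | $\tilde\Theta(D+\sqrt{kn})$ | $\tilde O(D+\sqrt{kn})$ for $k=1$ [4] and for $k\ge n^{1/3}$ [21] |
| Weighted, exact | $\tilde\Theta(kn)$ | $\tilde O(D+\sqrt n D^{1/4})$ for $k=1$ [6]; $\tilde O(n)$ for all $k$ [5] |

For the all-pairs problem ($k=n$), we also obtain the tight dependence on the accuracy. Its complexity is $\tilde\Theta(n\cdot\min\{n,1/\varepsilon\})$ for all $0\le\varepsilon\le1/8$. We do not optimize logarithmic factors, and for one source with unit weights the bounds of [11] are better than ours.

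### 1.1 Our Techniques

**Waves that are heard rarely.** We need to run about $\sqrt n$ or more distance computations together. In CONGEST this is done with random delays [13, 19, 22], because each computation uses each *edge* only a few times. With beeps, each computation must disturb each *neighborhood* only a few times. A weighted search does not have this property, since the neighbors of a node may all be reached at different times.

We obtain the property by rounding transmission times to a grid whose spacing depends on the weights of both the sender and the intended listener. A wave then disturbs each node only $O(\varepsilon^{-1}\log n)$ times. A *hypergraph bipartite decomposition* (HBD), the notion introduced in [11], lets every node name its parent in a wave by a short color. With these colors the wave can run backwards under the same bound.

**From waves to trees.** The waves define a skeleton graph on sampled nodes, as in [22, 24]. Our rounding is asymmetric, so the length of a skeleton edge is known to only one endpoint. We therefore solve the skeleton by adapting the streaming algorithm of Assadi, Hoppenworth, and Sundaresan [2]. The final tree may have linear depth, and its edges may interfere with each other. We assemble it from $O(\log n)$ forests, each of which can be processed quickly.

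**Exact paths.** Exact weights can force shortest paths onto the matching edges of a *half graph*, in which $a_j$ is adjacent to $b_{j'}$ whenever $j\ge j'$. This cut has a linear-size matching, yet beeps carry only $O(\log n)$ bits across it per round. This gives the lower bound. The upper bound implements a recursion of Ghaffari and Trygub [15] with beeps.

### 1.2 Additional Related Work

Beep waves, and their combination with superimposed codes [17], are due to Ghaffari and Haeupler [14]. Czumaj and Davies [8] use waves to broadcast from many sources. Davies [10] and Garncarek et al. [12] simulate message passing with overheads polynomial in $\Delta$. The weighted beeping networks of Kowalski and Mosteiro [18] are a different model, in which weights are signal strengths. Our weights do not affect what a node hears. Our $\Omega(\sqrt{kn})$ bound uses the parallel-paths method of [9].

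## 2 Preliminaries

**Notations.** The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and hop diameter $D$. The neighborhood of $v$ is $\mathcal N_v$. All nodes know a bound $N$ with $n\le N\le n^{O(1)}$, and each node $v$ knows its weight $w(v)\in\{1,\dots,N\}$.

An edge has *length* $\ell(u,v)=w(u)+w(v)$, and $d(\cdot,\cdot)$ is the resulting distance. The length of a path counts internal nodes twice and endpoints once, so shortest paths are exactly the paths of minimum total node weight. The *class* of $v$ is $\kappa(v)=\lfloor\log w(v)\rfloor$.

Logarithms are binary. A *word* is a string of $O(\log N)$ bits, and $\tilde O$ hides powers of $\log N$. "Whp" means with probability $1-N^{-c}$ for an arbitrarily large constant $c$. We write $C$ for a sufficiently large constant.

**Model and Setting.** Rounds are synchronous and all nodes start together. A beeping node hears nothing, and local computation is unrestricted. Nodes have private randomness and do not know their neighbors. They draw random words as IDs, which are distinct whp.

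The first source $s_1$ acts as a leader. We begin with the first two wake-up subphases of [11, Section 7]. After $O(D)$ rounds, every node knows its hop distance from $s_1$ and the hop eccentricity $d_{\max}\in[D/2,D]$ of $s_1$, and all nodes finish together.

**Publishing.** The following primitive is standard (see [8]).

**Lemma A.** *If the nodes together hold $m$ distinct words, then all nodes can learn these words in $\tilde O(D+m)$ rounds, finishing together. The number $m$ need not be known.*

*Proof.* We first compute the bitwise OR of $b$-bit strings, one per node, in $O(D+b)$ rounds. Group the rounds into triplets, and let hop layer $i$ beep only in round $i\bmod 3$ of a triplet. In triplet $j+d_{\max}-i$, a node of layer $i$ beeps if its own $j$-th bit is 1 or if it heard layer $i+1$ in the previous triplet. The leader obtains the OR and returns it by the symmetric procedure.

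Pad the words to a common length. Given all their prefixes of length $j$, one OR of at most $2m$ bits determines all their prefixes of length $j+1$. Repeat this $O(\log N)$ times. ∎

We call this operation *publishing*. It also yields an estimate of $n$. For $j=\lceil\log N\rceil,\dots,0$, every node publishes its ID with probability $2^{-j}$, until at least $C\log N$ IDs appear or $j=0$. By Chernoff bounds, whp this takes $\tilde O(D)$ rounds, and $2^j$ times the last count is within a factor 2 of $n$.

## 3 Problem Statement and Algorithm Overview

The input consists of distinct sources $s_1,\dots,s_k$, destination sets $Y_1,\dots,Y_k\subseteq V$, and an accuracy $\varepsilon\ge0$. All nodes know $k$ and $\varepsilon$. Each source knows its index, and each node knows which sets $Y_i$ contain it.

In the *$k$-source tree construction* task, each node $v$ outputs the following for every $i$.

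1. A distance estimate in $[d(s_i,v),(1+\varepsilon)d(s_i,v)]$.
2. The ID of a neighbor as its parent, if $v\ne s_i$. The parents must form a spanning tree $T_i$ rooted at $s_i$ in which the path to each $v$ has length at most $(1+\varepsilon)d(s_i,v)$.
3. A bit $z_{v,i}$, equal to 1 exactly when $v$ lies on the $T_i$-path from $s_i$ to some node of $Y_i$.

The bits $z_{v,i}$ are the form of output used in [11]. The task is *exact* if $\varepsilon=0$.

**Theorem 3.** *With unit weights, the exact task can be solved in $\tilde O(D+k)$ rounds whp.*

**Theorem 4.** *For $0<\varepsilon\le1$, the task can be solved whp in*
$$\tilde O\left(\min\left\{\frac D\varepsilon+\frac{\sqrt{kn}}{\varepsilon^2},\ \frac n\varepsilon\right\}\right)\text{ rounds.}$$

**Theorem 5.** *The exact task can be solved in $\tilde O(kn)$ rounds whp.*

**Theorem 6.** *Let $n$ be large and $1\le k\le n$. An algorithm that succeeds with probability at least $2/3$ needs, in the worst case:*

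*(a) $\Omega(D+k)$ rounds on unit-weight networks of diameter at most $D$, for $2\le D<n$;*

*(b) $\Omega(\sqrt{kn})$ rounds if $\varepsilon\le1/4$;*

*(c) $\Omega(k\min\{n,1/\varepsilon\}/\log n)$ rounds if $\varepsilon\le1/8$, where $1/0=\infty$.*

*Parts (b) and (c) hold with diameter 2, weights $O(n)$, and $|Y_i|\le1$. They hold even if only the bits $z_{v,i}$, or only the estimates at the destinations, are required.*

### 3.1 Scheme Overview

Section 4 develops weighted beep waves and proves Theorem 3. The algorithm of Theorem 4 then has two phases.

**The Preprocessing Phase** (Section 5). We sample $\tilde O(\sqrt{n/k})$ nodes. For every source, all nodes learn an approximate shortest-path tree on the sample. Each edge of this tree stands for a path in $G$.

**The Tree Construction Phase** (Section 6). For every source and distance scale we build two forests in $G$. One realizes the tree on the sample, and the other attaches the remaining nodes. We merge the forests and mark the ancestors of the destinations.

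Sections 7 and 8 prove Theorems 5 and 6.

## 4 Weighted Beep Waves

### 4.1 Running Many Jobs Together

We describe communication in *steps*. In a step, each node sends a set of words, each addressed to a class. Node $v$ receives the *set* of words that its neighbors address to class $\kappa(v)$, without senders or multiplicities.

A *job* is an algorithm that runs in steps and is named by a word. Different jobs do not interact. The *width* of a job is the largest number of words that a node receives in one step. The *load* of a family of jobs at $v$ is the number of pairs (job, step) in which $v$ receives a nonempty set.

**Lemma 7.** *Suppose that each job in a family has at most $L$ steps and polylogarithmic width, and that the load at every node is at most $\Lambda$. If these bounds are known and $L,\Lambda\le N^{O(1)}$, then the family can be executed in $\tilde O(D+L+\Lambda)$ rounds whp.*

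*Proof.* Round $\Lambda$ up to a power of two, and let $r=\lceil C\log N\rceil$. The leader publishes the $O(\log^2N)$-bit seed of an $r$-wise independent uniform hash function from names to $\{1,\dots,\Lambda\}$. Each job is delayed by its hash value and tags its words with its name.

Fix the randomness of the jobs, a node $v$, and a step of the combined schedule. Let $p_j$ be the probability that job $j$ delivers something to $v$ in this step. Then $\sum_jp_j\le1$, so the probability that at least $r$ jobs do so is at most $(\sum_jp_j)^r/r!\le1/r!$. Hence whp the combined schedule, which has $L+\Lambda$ steps, has width at most a known polylogarithmic bound $W$.

It remains to implement one step of width $W$. Fix a superimposed code [17] on the set of all words, in which no codeword is covered by the OR of $W$ others. Length $O(W^2\log N)$ suffices, by a union bound over a random code of density $1/(W+1)$.

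Allocate $C\log N$ rounds to each pair of a class $b$ and a code position. A node that addresses to $b$ some word with a 1 in this position beeps in each of these rounds with probability $1/2$. In all other cases nodes listen. Whp every node of class $b$, even one that is itself sending, learns the OR of the codewords addressed to it. The words that it should receive are exactly those whose codewords this OR covers. ∎

### 4.2 The Wave

A *wave* has an accuracy $\varepsilon\le1$ and a time unit $\eta\ge1$, both powers of two, and a horizon $H$. Each node knows its own start time $\sigma(v)\in\mathbb Z_{\ge0}\cup\{\infty\}$, and some start time is finite. For classes $a,b$, put
$$g(a,b)=\max\{\eta,\ \varepsilon2^{\max\{a,b\}}\}.$$
Define *announcement times* $A_b(u)$ and *arrival times* $t(v)$ by
$$A_b(u)=\text{the least multiple of }g(\kappa(u),b)\text{ that is at least }t(u)+w(u),$$
$$t(v)=\min\Big\{\sigma(v),\ \min_{u\in\mathcal N_v}A_{\kappa(v)}(u)+w(v)\Big\}.$$
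Since $A_b(u)>t(u)$, these rules determine all arrival times in increasing order, as in Dijkstra's algorithm. For every edge $\{u,v\}$,
$$t(u)+\ell(u,v)\ \le\ A_{\kappa(v)}(u)+w(v)\ \le\ t(u)+(1+\varepsilon)\ell(u,v)+\eta-1. \tag{1}$$

A node is *reached* if $t(v)\le H$. A reached node is a *root* if $t(v)=\sigma(v)$.

For a reached non-root $v$, let $\tau(v)=t(v)-w(v)$. Among its neighbors $u$ with $A_{\kappa(v)}(u)=\tau(v)$, let $M_v$ be the set of those of smallest class. The parent $p(v)$ will be a member of $M_v$. By (1), $t(p(v))+\ell(p(v),v)\le t(v)$, so the parents form a forest on the reached nodes, the *wave forest*.

The next lemma is the reason for the choice of $g$.

**Lemma 8.** *For every node $v$, reached or not, there is a set $I_v$ of $O(\varepsilon^{-1}\log N)$ times such that every $u\in\mathcal N_v$ satisfies:*

*(i) $A_{\kappa(v)}(u)\in I_v$;*

*(ii) if $u$ has a parent of class $\kappa(v)$, then $\tau(u)\in I_v$.*

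*Proof.* Fix a class $a$, and write $\mu=2^{\max\{a,\kappa(v)\}}$ and $g=g(a,\kappa(v))$. Then $\mu\le g/\varepsilon$ and $\eta\le g$. Let $u$ be a neighbor of class $a$. We have $w(u)<2\mu$ and $\ell(u,v)<4\mu$. Applying (1) in both directions gives
$$|t(u)-t(v)|\le8\mu+\eta\le9g/\varepsilon .$$
The times in (i) and (ii) differ from $t(u)$ by at most $w(u)+g\le3g/\varepsilon$. Both are multiples of $g$; for (ii), this is because $\tau(u)=A_a(p(u))$.

There are at most $24/\varepsilon+1$ multiples of $g$ within $12g/\varepsilon$ of $t(v)$. Let $I_v$ be the union of these sets over the $O(\log N)$ classes $a$. ∎

**Choosing Parents by an HBD.** An HBD [11] gives each vertex of a hypergraph a set of colors, and gives each hyperedge a color that exactly one of its vertices holds. We apply the sampling rule of [11], which is related to the Decay protocol [3], to the hyperedges $M_v$.

The colors are the pairs $(i,j)$ with $0\le i\le\lceil\log N\rceil$ and $1\le j\le C\log N$. Each node $u$ puts $(i,j)$ in its color set $\mathrm{cs}(u)$ independently with probability $2^{-i}$. The sets $M_v$ do not depend on these choices. For $i=\lceil\log|M_v|\rceil$, each color $(i,j)$ is held by exactly one member of $M_v$ with probability at least $1/(2e)$. So whp every $M_v$ has such a color.

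**Marking.** The *marking operation* on a rooted forest takes a set of marked nodes and a set $Z$ of *stop nodes*. It ignores the edges from nodes of $Z$ to their parents, and marks all ancestors of marked nodes in the remaining forest.

> **Algorithm 1: the two passes of a wave.** Each pass has one step for each multiple of $\eta$ in $[0,H]$.
>
> *Forward pass (increasing time).*
> 1. For each class $b$, at time $A_b(u)$, node $u$ sends to class $b$ the words $(\kappa(u),\gamma,j,\text{bit }j\text{ of its ID})$ for all $\gamma\in\mathrm{cs}(u)$ and all positions $j$.
> 2. A reached non-root $v$ considers the words of smallest sender class that it received at time $\tau(v)$. It picks a color $\mathrm c(v)$ for which each position $j$ appears with exactly one bit value. These bits are the ID of $p(v)$.
>
> *Backward pass (decreasing time).*
> 1. At time $\tau(v)$, a marked non-root $v\notin Z$ sends $(\kappa(v),\mathrm c(v))$ to class $\kappa(p(v))$.
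> 2. A node $u$ that receives $(b,\gamma)$ at time $A_b(u)$, with $\gamma\in\mathrm{cs}(u)$, marks itself.

**Lemma 9.** *Whp, the forward pass tells each reached node its arrival time and the ID and class of its parent, if it has one. The backward pass performs the marking operation on the wave forest. Each pass is a job with at most $H/\eta+1$ steps, polylogarithmic width, and load $O(\varepsilon^{-1}\log N)$.*

*Proof.* Every announcement is nonempty, since all nodes hold the colors $(0,j)$. The announcements that determine $t(v)$ occur before time $t(v)$, and those of $v$ occur after it. By induction on time, the nodes can therefore follow the definition of the wave.

The words that $v$ considers are exactly those sent by $M_v$. IDs are distinct, so a color passes the test of $v$ exactly when one member of $M_v$ holds it.

In the backward pass, a word sent by $v$ marks $p(v)$. Conversely, suppose it marks $u$. Then $u$ is a neighbor of $v$ of class $\kappa(p(v))$ with $A_{\kappa(v)}(u)=\tau(v)$, so $u\in M_v$. As $u$ holds $\mathrm c(v)$, we get $u=p(v)$. Every child $x$ of a non-root $v$ has $\tau(x)>\tau(v)$, so marks reach $v$ before its turn to send.

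Each pass uses only polylogarithmically many different words, which bounds the width. By Lemma 8, node $v$ receives words only at times in $I_v$. ∎

*Proof of Theorem 3.* For each $i$, use a wave whose only finite start time is $\sigma(s_i)=0$, with $\varepsilon=\eta=1$ and $H=4d_{\max}$. All classes are 0 and $g(0,0)=1$, so $t(v)=d(s_i,v)\le H$ for all $v$. Run the $k$ forward passes, and then the $k$ backward passes with $Y_i$ marked and $Z=\emptyset$. Lemmas 7 and 9 give the bound. ∎

**Routes.** A *route* is a path in a wave forest from a node to its root. An *arc* is an edge with a direction. To pass a *token* over an arc $(u,u')$, node $u$ sends to class $\kappa(u')$ one word containing both IDs, its own class, and a payload. The arc *disturbs* $v$ if $v$ receives this word, that is, if $v\in\mathcal N_u$ and $\kappa(v)=\kappa(u')$.

**Lemma 10.** *A route has at most $H/\eta$ edges. Counting both directions, $O(\varepsilon^{-1}\log N)$ of its arcs disturb any given node.*

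*Proof.* Label the edge $\{x,p(x)\}$ by $\tau(x)=A_{\kappa(x)}(p(x))$. The labels along a route are distinct positive multiples of $\eta$, each at most $H$. If $(p(x),x)$ disturbs $v$, the label is in $I_v$ by Lemma 8(i). If $(x,p(x))$ disturbs $v$, the label is in $I_v$ by Lemma 8(ii). ∎

## 5 Preprocessing Phase

We first show how to find approximate shortest paths in an auxiliary graph by publishing alone. The reweighting argument in the following proof is that of [2]. We include it in full because our implementation differs.

**Lemma 11.** *Let $K$ be a connected multigraph on $m\le N+1$ commonly known vertices, with a designated vertex $s$. Suppose it has $N^{O(1)}$ edges, with positive integer lengths $\lambda(e)\le N^{O(1)}$. Each edge is held by one node of $G$, and at most $m$ nodes hold edges. Let $N^{-O(1)}\le\varepsilon\le1$.*

*Whp, after $\tilde O(1/\varepsilon)$ publications of $\tilde O(m/\varepsilon)$ words each, all nodes know a common subgraph of $K$ that preserves all distances from $s$ within a factor $1+\varepsilon$.*

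*Proof.* **Sampling.** Suppose the holders assign nonnegative integer importances $\mu(e)$, with total $\mu(K)>0$, and let $0<\beta<1$. Each holder with a positive total publishes its ID and the logarithm of its total, rounded up. This gives everyone a value $\hat\mu\in[\mu(K),2\mu(K)]$.

Each edge is then published independently with probability $\min\{1,\rho\mu(e)/\hat\mu\}$, where $\rho=Cm\log N/\beta$. Whp the sample has $O(\rho)$ edges. It misses a fixed set of importance above $\beta\mu(K)$ with probability at most $e^{-\rho\beta/2}$. A union bound gives:

$(*)$ For any fixed family of $N^{O(m)}$ edge sets, whp every member that the sample misses has importance at most $\beta\mu(K)$.

**A spanner.** For some $\alpha=O(\log N)$, every weighted $m$-vertex graph has a subgraph with $O(m)$ edges that preserves distances within a factor $\alpha$ [1]. Say that a subgraph *covers* $e$ if it joins the endpoints of $e$ by a path of length at most $\alpha\lambda(e)$.

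Start with an empty graph $J$. Give importance 1 to the edges that $J$ does not cover and 0 to the others. Sample with $\beta=1/2$, and add to $J$ a canonically chosen spanner $J'$ of the sample. The sample misses the set of edges not covered by $J'$, and there are $N^{O(m)}$ possibilities for $J'$. By $(*)$, the number of uncovered edges at least halves. After $O(\log N)$ repetitions, $J$ covers every edge.

**Reweighting.** Reset all importances to 1. Let $P\ge2$ be a known polynomial bound on the number of edges, and put $\beta=\varepsilon/(3\alpha)$ and $M=\lceil\beta^{-1}\log P\rceil$.

In iteration $j=1,\dots,M$, draw a sample, and let $\pi_j$ be the distances from $s$ in the union of $J$ and this sample. An edge $e$ with endpoints $x,y$ is *violated* if $|\pi_j(x)-\pi_j(y)|>\lambda(e)$. Double the importance of every violated edge.

No sampled edge is violated, and there are $N^{O(m)}$ possible vectors $\pi_j$. By $(*)$, the total importance grows by a factor of at most $1+\beta$ per iteration. An edge violated $f$ times thus satisfies $2^f\le P(1+\beta)^M$, which gives $f\le3\beta M$.

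Since $J$ covers $e$, we always have $|\pi_j(x)-\pi_j(y)|\le\alpha\lambda(e)$. The average $\bar\pi$ of the vectors $\pi_j$ therefore satisfies
$$|\bar\pi(x)-\bar\pi(y)|\le(1+3\alpha\beta)\lambda(e)=(1+\varepsilon)\lambda(e).$$
Summing along a shortest path gives $\min_j\pi_j(x)\le\bar\pi(x)\le(1+\varepsilon)d_K(s,x)$. The union of $J$ and all the samples is the required subgraph. ∎

**The Skeleton.** In the rest of this section and in Section 6, $\varepsilon$ is a power of two with $N^{-O(1)}\le\varepsilon\le1/8$. Choose a power of two $h=\Theta(\sqrt{kn})$.

Every node joins a set $S$ with probability $\min\{1,C\log N/h\}$. The set $S$ and the sources are published. Put $S_i=S\cup\{s_i\}$ and $m=|S|+1$. Whp $m=\tilde O(\sqrt{n/k})$, so $km=\tilde O(\sqrt{kn})$.

Fix in advance a shortest path from each source to each node. Whp, every $h$ consecutive nodes on any of these paths include a node of $S$. The nodes of $S$ then cut each fixed path into pieces of at most $h$ edges.

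The *scales* are $R=1,2,4,\dots$, up to the first power of two above $2N^2$. A wave *of scale $R$* has $\eta=\max\{1,\varepsilon R/h\}$ and $H=2R$, so it has $O(h/\varepsilon)$ steps. If a shortest path from $x$ to $v$ has at most $h$ edges, then (1) gives
$$t(v)\le t(x)+(1+\varepsilon)d(x,v)+\varepsilon R. \tag{2}$$

> **Algorithm 2: the preprocessing phase.**
> 1. For each $x\in S\cup\{s_1,\dots,s_k\}$ and each scale $R$, run the forward pass of a wave of scale $R$ whose only finite start time is $\sigma(x)=0$.
> 2. Each $y\in S\setminus\{x\}$ reached by this wave holds an undirected *skeleton edge* $e$ between $x$ and $y$, named $(x,y,R)$, of length $\lambda(e)=t(y)$. Its route $P_e$ is the path from $y$ to $x$ in the wave forest.
> 3. For each $i$, apply Lemma 11 to the multigraph $K_i$ of skeleton edges on $S_i$. All nodes compute the same shortest-path tree $Q_i$ from $s_i$ in the resulting subgraph. Let $\delta_i(x)$ be the distance from $s_i$ to $x$ in $Q_i$.

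**Lemma 12.** *Whp the preprocessing phase takes $\tilde O(D/\varepsilon+\sqrt{kn}/\varepsilon^2)$ rounds, and for all $i$ and $x\in S_i$,*
$$d(s_i,x)\le\delta_i(x)\le(1+5\varepsilon)d(s_i,x).$$

*Proof.* By (1), no skeleton edge is shorter than the distance between its endpoints. This gives the first inequality.

Consider a piece, from $x'$ to $y'$, of the fixed path from $s_i$ to $x$. Take the scale with $d(x',y')\le R<2d(x',y')$. By (2), the wave of $x'$ at this scale has $t(y')\le(1+3\varepsilon)d(x',y')\le2R$, so $K_i$ has an edge of this length. Hence $K_i$ is connected, and $\delta_i(x)\le(1+\varepsilon)(1+3\varepsilon)d(s_i,x)\le(1+5\varepsilon)d(s_i,x)$.

There are $\tilde O(m+k)$ waves. By Lemmas 7 and 9, they take $\tilde O(D+(h+m+k)/\varepsilon)$ rounds. The $k$ instances of Lemma 11 run in lockstep and share their publications, which takes $\tilde O(\varepsilon^{-1}(D+km/\varepsilon))$ rounds. ∎

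## 6 Shortest-path Tree Construction

We describe the construction for one source $s=s_i$, and write $Q=Q_i$ and $\delta=\delta_i$. All sources are processed together.

Call a rooted forest in $G$ *$R$-accurate* if there is a function $\varphi$ on its nodes such that
$$d(s,v)\le\varphi(v)\le d(s,v)+20\varepsilon R,$$
and $\varphi(u)+\ell(u,v)\le\varphi(v)$ whenever $u$ is the parent of $v$. In such a forest, the path from $v$ to any ancestor $u$ has length at most
$$\varphi(v)-\varphi(u)\le d(s,v)-d(s,u)+20\varepsilon R. \tag{3}$$
For each scale $R$ we build two such forests.

**The Backbone $B_R$.** Consider the subtree of $Q$ on the vertices $x$ with $\delta(x)\le4R$. Each of its edges $e$ has an *upper* endpoint $x$, nearer to $s$ in $Q$, and a *lower* endpoint $y$.

Let $t_e$ denote the arrival times of the wave that created $e$. For $v\in P_e$, put
$$\varphi_e(v)=\begin{cases}\delta(x)+t_e(v)&\text{if that wave started at }x,\\ \delta(y)-t_e(v)&\text{if it started at }y.\end{cases}$$
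Since $\delta(y)=\delta(x)+\lambda(e)$, the function $\varphi_e$ agrees with $\delta$ at both endpoints. Along each edge of $P_e$ towards $x$, it drops by at least the length of that edge.

The nodes of $B_R$ are $s$ and all nodes on these routes. A node $v\ne s$ considers the routes that contain it other than as the upper endpoint. There is such a route, because an upper endpoint other than $s$ is the lower endpoint of another edge. Node $v$ *selects* one of them that minimizes $\varphi_e(v)$. Its parent is the next node on the selected route towards the upper endpoint.

**Lemma 13.** *$B_R$ is an $R$-accurate tree rooted at $s$. It contains every $x\in S_i$ with $\delta(x)\le4R$.*

*Proof.* The second claim holds by construction. Put $\varphi(s)=0$, and for $v\ne s$ let $\varphi(v)$ be the minimum attained by the selected route.

We claim that $\varphi(v)\le\varphi_e(v)$ for *every* route $P_e$ of the subtree through $v$. This is clear for $v=s$ and for the routes that $v$ considers. Otherwise $v$ is the upper endpoint of $e$, so $\varphi_e(v)=\delta(v)$. The edge of which $v$ is the lower endpoint gives the same value, which proves the claim.

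If $v$ selects $P_e$ and has parent $u$, then
$$\varphi(u)+\ell(u,v)\le\varphi_e(u)+\ell(u,v)\le\varphi_e(v)=\varphi(v).$$
The parents therefore lead to $s$, and $\varphi(v)\ge d(s,v)$.

Let $y$ be the lower endpoint of $e$. Since $d(s,y)\le\delta(y)\le4R$, Lemma 12 gives $\delta(y)\le d(s,y)+20\varepsilon R$. Hence $\varphi(v)\le\delta(y)-d(v,y)\le d(s,v)+20\varepsilon R$. ∎

**The Forest $F_R$.** This is the forest of a single wave of scale $R$. The start times are $\sigma(x)=\delta(x)$ for the nodes $x\in S_i$ with $\delta(x)\le4R$, and $\infty$ elsewhere.

**Lemma 14.** *$F_R$ is $R$-accurate, its roots belong to $B_R$, and it contains every $v$ with $d(s,v)\le R$. Moreover, whenever $d(s,v)\le2R$,*
$$d(s,v)\le t(v)\le(1+5\varepsilon)d(s,v)+\varepsilon R. \tag{4}$$

*Proof.* The roots belong to $B_R$ by Lemma 13. The bound $t(v)\ge d(s,v)$ holds for all nodes, by (1) and Lemma 12.

Suppose $d(s,v)\le2R$, and let $x$ be the last node of $S_i$ on the fixed path from $s$ to $v$. Then $\delta(x)\le(1+5\varepsilon)d(s,x)\le4R$, so $t(x)\le\delta(x)$. Now (2) gives (4).

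If $d(s,v)\le R$, then (4) gives $t(v)\le2R$, so $v$ is reached. Every reached node has $d(s,v)\le2R$, and hence $t(v)\le d(s,v)+11\varepsilon R$. So $\varphi=t$ shows that $F_R$ is $R$-accurate. ∎

**Lemma 15.** *Fix a scale $R$. For all $k$ sources together, constructing $B_R$ and $F_R$, or performing a marking operation on either, takes $\tilde O(D+\sqrt{kn}/\varepsilon)$ rounds whp.*

*Proof.* For $F_R$, this follows from Lemmas 7 and 9.

For $B_R$ we use *token passes*. A token pass is a family of jobs, each of which moves one token for $O(h/\varepsilon)$ steps, such that each arc of each backbone route is used at most once. Here routes are counted separately for each source, so there are at most $km$ of them. By Lemma 10, a token pass has load $\tilde O(km/\varepsilon)$. By Lemma 7, it runs within the stated bound.

*Construction.* For each source and each edge $e$ of its subtree, the holder of $e$ sends a token along the wave parents to the other endpoint. Each node of $P_e$ learns that it lies on $P_e$, and learns the IDs and classes of its neighbors there. It already knows $Q$ and its own value of $t_e$, so it can select its route and parent.

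*Marking.* First send a token along every route towards its upper endpoint. On each arc, the token reports whether the sender selected this route and is not a stop node. Every node now knows its children in the remaining forest.

We use Euler tours [23]. Each node orders its children. This defines a depth-first tour of each component, starting at its root, in which the head of each arc knows the next arc. Give the arc from $v$ to its parent value 1 if $v$ is initially marked. All other arcs have value 0.

The subtree of a non-root $v$ contains a marked node exactly when the prefix sum just after the tour returns from $v$ to its parent exceeds the prefix sum when the tour first enters $v$. A root has a marked proper descendant exactly when the total of its tour is positive. So it suffices to compute all prefix sums.

The tail of each arc makes it a *cut arc* with probability $\min\{1,C\log N/h\}$. Start a *segment* at every cut arc and at the first arc of every tour. The tours of all sources have at most $2kn$ arcs. So whp there are $\tilde O(kn/h)=\tilde O(\sqrt{kn})$ cut arcs, and every segment has at most $h$ arcs. Name each segment by its source index and first arc, and proceed as follows.

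1. One token per segment adds up the values on that segment.
2. For each cut arc that is not first in its tour, its tail publishes the name of the segment starting there, together with the name and sum of the preceding segment. These records determine the prefix sum before every segment.
3. A second token per segment starts from this prefix sum and delivers all the others.

The tours of a source use each arc of its backbone at most once, so items 1 and 3 are token passes. Item 2 takes $\tilde O(D+\sqrt{kn})$ rounds. ∎

We can now merge the forests.

*Proof of Theorem 4.* Order the forests of a source as $B_1,F_1,B_2,F_2,B_4,F_4,\dots$. The *home* of a node is the first forest that contains it. Each $v\ne s$ takes its parent from its home. This parent exists, since the only root of $B_R$ is $s$ and the roots of $F_R$ lie in $B_R$. The home of a parent is never later than the home of its child, so there are no cycles. We obtain a spanning tree $T$ rooted at $s$.

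*Accuracy.* Let $v\ne s$, and let $R^*$ be the scale with $d(s,v)\le R^*<2d(s,v)$. By Lemma 14, the home of $v$ is no later than $F_{R^*}$. The $T$-path from $v$ to $s$ therefore consists of at most one upward path in each forest up to $F_{R^*}$, taken in reverse order. Summing (3) over these paths, the distance terms telescope, and the total length is at most
$$d(s,v)+2\sum_{R\le R^*}20\varepsilon R\ \le\ (1+160\varepsilon)\,d(s,v).$$
As its estimate, $v$ outputs its smallest arrival time in the forests $F_R$ that contain it. By Lemma 14, this lies between $d(s,v)$ and $(1+7\varepsilon)d(s,v)$.

*Output bits.* Mark the destinations and process the forests in reverse order. In each forest, perform the marking operation, with the nodes that have an earlier home as stop nodes. The edges that remain are exactly the $T$-edges from the nodes with this home to their parents. So only ancestors of destinations are marked. By the path decomposition above, all of them are marked. The marked nodes output $z_{v,i}=1$.

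*Time.* There are $O(\log N)$ scales, so Lemmas 12 and 15 give $\tilde O(D/\varepsilon+\sqrt{kn}/\varepsilon^2)$ rounds.

For the second bound, take instead $S=\emptyset$ and a power of two $h$ with $n\le h=O(n)$. All shortest paths then have fewer than $h$ edges. No preprocessing is needed, and every backbone is a single node. The $\tilde O(k)$ waves for the forests $F_R$ take $\tilde O(n/\varepsilon)$ rounds. The nodes know $D$ and $n$ up to constant factors, so they can choose the better variant.

Finally, replace $\varepsilon$ by the largest power of two that is at most $\varepsilon/160$. If the given $\varepsilon$ is below $1/N$, both bounds follow from Theorem 5 instead. ∎

## 7 Exact Shortest Paths

It suffices to handle one source $s$ in $\tilde O(n)$ rounds and to repeat this $k$ times. We follow the recursion on distance intervals of Ghaffari and Trygub [15]. It suits beeps because concurrent calls of the same depth work on non-adjacent sets of nodes.

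First, all IDs and weights are published, and each node beeps alone in one round. Every node now knows its incident edges and their lengths. Write $d(v)=d(s,v)$.

A call $\mathrm{Solve}(U,a,R)$, where $R$ is a power of two and $a$ is a multiple of $R$, has the following preconditions.

1. $G[U]$ is connected. Its nodes know $U$, $a$, and $R$, and start together.
2. Every $v\in U$ has $a\le d(v)<a+4R$.
3. Every node $u$ with $a\le d(u)<a+R$ that has a neighbor in $U$ belongs to $U$.
4. Every $v\in U$ knows its neighbors $u$ with $d(u)<a$, and their distances.

The call must identify the nodes $v\in U$ with $d(v)<a+R$ and tell each its distance. The initial call is $\mathrm{Solve}(V,0,R)$, where $R$ is the first power of two above $2N^2$.

For $v\in U$, let $o(v)$ be the minimum of $d(u)+\ell(u,v)$ over its neighbors $u$ with $d(u)<a$, or $\infty$ if there are none. If $s\in U$, put $o(s)=0$. Node $v$ knows $o(v)$, and $o(v)\ge d(v)\ge a$.

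> **Algorithm 3: $\mathrm{Solve}(U,a,R)$.** All communication is inside $G[U]$.
> 1. If $R=1$, the nodes with $o(v)=a$ record distance $a$, and the call returns. It also returns if all $o(v)$ are infinite.
> 2. Form $K$ from $G[U]$ by adding a vertex $s^*$, joined to each $v$ with finite $o(v)$ by an edge of length $o(v)-a+1$. Apply Lemma 11 with $\varepsilon=1$. Let $U'$ be the set of nodes of $U$ within distance $2R$ of $s^*$ in the resulting subgraph.
> 3. Call $\mathrm{Solve}(\cdot,a,R/2)$ on all components of $G[U']$ concurrently. When they finish, publish the distances found, and remove the nodes that found them from $U'$.
> 4. Call $\mathrm{Solve}(\cdot,a+R/2,R/2)$ on all components of the remaining graph $G[U']$ concurrently.

**Lemma 16.** *Whp every call satisfies its preconditions and returns the correct distances.*

*Proof.* Every $v\in U$ has $d_K(s^*,v)\ge d(v)-a+1$, because $o(u)\ge d(u)$ for all $u\in U$.

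Suppose $d(v)<a+R$, and take a shortest path from $s$ to $v$. By precondition 3, its suffix of nodes at distance at least $a$ lies in $U$. The first node $u$ of this suffix has $o(u)=d(u)$. Hence $d_K(s^*,v)=d(v)-a+1\le R$. The same argument justifies line 1: some $o(u)$ is finite, and for $R=1$ the suffix is $v$ alone.

It follows that $U'$ contains every $v\in U$ with $d(v)<a+R$, and only nodes with $d(v)<a+2R$. Together with the removal in line 3, this gives precondition 2 for both batches of subcalls.

For precondition 3, take a node in the interval of a subcall that is adjacent to the set of that subcall. This node lies in $U$, hence in the current $U'$, and hence in the same component.

Precondition 4 is inherited by the first batch. For the second batch, the newly relevant neighbors have distances in $[a,a+R/2)$. They lie in $U$, so their distances are published in line 3. Precondition 1 is ensured by the implementation below. Induction on $R$ completes the proof. ∎

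*Proof of Theorem 5.* Divide the rounds cyclically into $O(\log N)$ channels, one per recursion depth. Two concurrent calls of the same depth descend from different components of one batch. Their sets are therefore disjoint and non-adjacent, and they do not interfere.

Within a call, the node of smallest ID starts a beep wave that gives the hop layers of $G[U]$. Lemma A then applies with $|U|$ in place of $d_{\max}$. Each edge of $K$ is held by one of its endpoints in $U$, so line 2 takes $\tilde O(|U|)$ rounds.

The components of $G[U']$ are found by $O(\log N)$ publications. Start with singleton fragments. In each publication, every node reports one edge of $G[U']$ that leaves its fragment, if it has one, and fragments merge along the reported edges.

While a batch runs, the nodes of $U$ repeatedly compute the OR of the bits "I am in an unfinished subcall". They detect the end of the batch together, within $\tilde O(|U|)$ rounds. So a call takes $\tilde O(|U|)$ rounds in addition to the time of its subcalls.

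Calls with the same $a$ and $R$ have disjoint sets. By precondition 2, a node therefore belongs to at most four calls for each $R$. The total time is $\tilde O(n)$.

Finally, all distances are published, and each $v\ne s$ picks as its parent a neighbor $u$ with $d(u)+\ell(u,v)=d(v)$. The parents and destinations are published, and each node computes its output bit. ∎

## 8 Lower Bounds

*Proof of Theorem 6(a).* Take a star with center $r$ and a leaf $y$, and let each $Y_i$ be either empty or $\{y\}$. For the at least $k-2$ sources other than $r$ and $y$, the bit $z_{r,i}$ reveals $Y_i$. With the randomness fixed, $r$ has at most $2^T$ possible outputs after $T$ rounds. Hence $T=\Omega(k)$.

Next, take a path with $D$ edges from $s_1$ to $y$, and attach all other nodes to the neighbor of $s_1$. That neighbor must learn whether $y\in Y_1$, which takes at least $D-1$ rounds. ∎

For (b) and (c) we may assume $k\le n/4$, since further sources can be placed on arbitrary nodes and given no destinations.

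We reduce from set disjointness. Alice and Bob hold matrices $X,X'\in\{0,1\}^{k\times m}$. Row $i$ *intersects* if $X_{ij}=X'_{ij}=1$ for some $j$. Deciding whether some row intersects, with error at most $1/3$ and shared randomness, requires $\Omega(km)$ bits of communication [16].

Both networks contain the sources $s_i$, destinations $y_i$ with $Y_i=\{y_i\}$, and nodes $a_j,b_j$ for $1\le j\le m$. The edge $\{s_i,a_j\}$ is present when $X_{ij}=1$, and the edge $\{y_i,b_j\}$ is present when $X'_{ij}=1$. A hub $r$ is adjacent to all other nodes, so the diameter is 2. Leaves of weight 2 attached to $r$ bring the number of nodes to $n$.

*Proof of Theorem 6(b).* Let $m=\lceil\sqrt{n/k}\rceil$, and let $q$ be the largest even integer with $mq\le n/3$. Then $q=\Theta(\sqrt{kn})$. Join each $a_j$ to $b_j$ by its own path of $q$ nodes of weight 1, counting both ends. Sources and destinations have weight $6q$, and the hub has weight $3q$.

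Every path from $s_i$ to $y_i$ is of one of the following kinds.

- It runs directly along one of the $m$ paths. It then has length $14q$, and such a path exists exactly when row $i$ intersects.
- It uses the hub. It then has length at least $18q$, with equality for $s_i,r,y_i$.
- It avoids the hub and visits another source or destination. It then has length at least $24q$.

We have $\frac54\cdot14q<18q$ and $\frac54\cdot18q<24q$. So row $i$ intersects if and only if $z_{r,i}=0$, and also if and only if the estimate at $y_i$ is below $18q$.

Suppose the algorithm takes $T\le q/2$ rounds. Put the sources and extra leaves in column 0, the path nodes in columns $1,\dots,q$, and the destinations in column $q+1$. The players maintain the following invariant: after $t$ rounds, Alice knows the states in columns up to $q-t$, Bob knows those in columns from $t+1$ on, and both know the state of the hub.

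To simulate a round, Alice says whether any node in columns $0,\dots,q/2$ beeps, and Bob does the same for the other columns. This determines what the hub hears. Every other state that a player must update depends only on states and edges which that player knows.

After $2T$ bits, Bob knows the outputs of the hub and the destinations, and so decides disjointness. Hence $T=\Omega(\min\{q,km\})=\Omega(\sqrt{kn})$. ∎

*Proof of Theorem 6(c).* Let $m=\lfloor\min\{n/5,1/(8\varepsilon)\}\rfloor$. Join $a_j$ to $b_{j'}$ whenever $j\ge j'$, and set
$$w(a_j)=2j,\qquad w(b_j)=2(m+1-j),\qquad w(r)=2m+3,\qquad w(s_i)=w(y_i)=2.$$

A path from $s_i$ to $y_i$ that avoids the hub uses some edge $\{a_j,b_{j'}\}$. These two internal nodes have total weight $2m+2+2(j-j')$. So the path has length $4m+8$ if it is $s_i,a_j,b_j,y_i$, and length at least $4m+12$ otherwise. The shortest path through the hub has length $4m+10$.

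Since $\varepsilon(4m+10)<2$, row $i$ intersects if and only if $z_{r,i}=0$, and also if and only if the estimate at $y_i$ is below $4m+10$.

Alice simulates the sources, the nodes $a_j$, and the extra leaves. Bob simulates the destinations and the nodes $b_j$. Both simulate the hub. In each round, Alice sends the largest $j$ for which $a_j$ beeps, and Bob sends the smallest $j$ for which $b_j$ beeps, if there is one. Each also says whether any of their nodes beeps.

Node $b_{j'}$ has a beeping neighbor among the $a_j$ exactly when Alice's index is at least $j'$, and symmetrically for the nodes $a_j$. So $O(\log n)$ bits per round determine what every node hears. An algorithm with $T$ rounds thus gives $T\log n=\Omega(km)$. ∎

Theorem 1 follows from Theorems 4 and 6(a, b), and Theorem 2 from Theorems 5 and 6(c). For $k=n$, the $\tilde O(n/\varepsilon)$ bound of Theorem 4 and the bound of Theorem 5 together match Theorem 6(c) up to polylogarithmic factors. For general $k$, part (c) shows that a polynomial dependence on $1/\varepsilon$ is necessary, but we do not determine its optimal form.
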